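# On the complexity of inducing association rules: a dichotomy for a class of monotone quality criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angiulli, Ianni and Palopoli showed that, on databases without nulls, rules of at least a given size can be induced in polynomial time under confidence, whereas support, gain and laplace lead to NP-complete problems. We determine how far their tractability result extends. We consider acceptance criteria that depend on the 2×2 frequency table of a rule, are monotone, reject rare and nearly independent rules, and, if they accept arbitrarily rare rules, also accept such rules with exceptions in both directions. For every nonempty criterion of this kind, induction without nulls is in P if all exact rules, or all their converses, are accepted, and is NP-complete otherwise. Thus conviction and odds ratio are tractable, while lift, correlation, Jaccard and cosine are NP-complete at every fixed non-degenerate threshold. With nulls, conviction and odds ratio become NP-complete too. We also treat the two indices left open in that work. At fixed thresholds, information gain is NP-complete without nulls, and improvement is $\Sigma_2^p$-complete on boolean databases.

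## 1 Introduction

An association rule such as *bread, butter* $\Rightarrow$ *milk* is reported when some index of its quality reaches a threshold. Dozens of indices are in use [15]. Confidence, for instance, measures how often the head holds given the body, and lift compares this figure with the overall frequency of the head. Indices are usually chosen on statistical grounds, but the choice also decides whether good rules can be found efficiently.

Angiulli, Ianni and Palopoli [1] studied the problem of deciding whether a database has a non-trivial rule of size at least $k$ whose index reaches a threshold. They proved it NP-complete for support, confidence, gain and laplace, with one exception: for confidence on databases without nulls, it is in P. They left other indices open, naming entropy and improvement.

The other hardness results we know of also concern particular indices. Wijsen and Meersman [16] treat support together with confidence. Morishita [11] and Morishita and Sese [12] treat entropy and chi-square for a prescribed target. Kwon et al. [9] study highly co-occurrent itemsets. Bessiere, Belaid and Lazaar [3] treat confidence with a prescribed item in the head. We know of no earlier classification of this induction problem over a whole class of indices.

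In this paper we explain the exception in [1] and prove a matching lower bound. Call a rule *exact* if it has no counterexample. Without nulls, any criterion that accepts all exact rules, or all their converses, is tractable (Theorem 3.1). Our main result, Theorem 4.3, says that every other nonempty criterion is NP-complete, provided it meets the three conditions listed in the abstract and made precise in Definition 2.4. Hardness holds for attributes with at most three values. No continuity or algebraic form is assumed: the reduction locates a suitable point on the boundary of the criterion by membership tests.

The dividing line is a familiar one. Taking a constant value on exact rules is among the properties by which Lenca et al. [10] compare indices. It turns out to govern their complexity as well.

The tractability depends on the absence of nulls. On boolean databases, a criterion is NP-complete whenever it accepts only positively correlated rules, including one with exceptions in both directions (Theorem 5.1). Finally, membership in NP does not extend to improvement unless the polynomial hierarchy collapses (Theorem 6.2).

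Section 2 gives the definitions. Section 3 contains the algorithm and Section 4 the dichotomy. Section 5 deals with nulls. Section 6 examines the hypotheses of the dichotomy and then turns to entropy and improvement.

## 2 Preliminaries

We use the model of [1].

**Definition 2.1** A *database* $T$ is a multiset of tuples on a set $I$ of attributes. An *atom* is $A=u$ or $A\ne u$ for a categorical attribute, and $A\in[l,u]$ or $A\notin[l,u]$ for a numeric one. A null satisfies no atom. A database is *boolean* if each attribute has a single non-null value. A *rule* $B\Rightarrow H$ consists of two nonempty conjunctions of atoms, with each attribute used at most once. Its *size* is the number of atoms. It is *non-trivial* if each atom fails on some tuple.

The *active values* of an attribute are its non-null values in $T$. Since duplicates are allowed, we may specify a database as a probability distribution whose probabilities have a polynomially bounded common denominator.

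**Definition 2.2** The *table* of a rule is the vector $(a,b,c,d)$ of the frequencies of $B\wedge H$, $B\wedge\neg H$, $\neg B\wedge H$ and $\neg B\wedge\neg H$. Its *support* is $a$, and we write $y=a+b$ and $z=a+c$. We consider only tables with $a>0$ and $y,z<1$, which include those of all non-trivial rules of positive support. A table is *exact* if $b=0$, *co-exact* if $c=0$, and *positively correlated* if $ad>bc$.

Note that $ad-bc=a-yz=d-(1-y)(1-z)$.

**Definition 2.3** A *criterion* is a set $U$ of tables for which membership can be decided in time polynomial in the common denominator of the table. The problem $\langle I,T,U,k\rangle$, where $U$ is fixed and $I,T,k$ form the input, is: *is there a non-trivial rule of size at least $k$ whose table is in $U$?*

The problem is in NP, since the constants in a rule can be taken from $T$. An index $\rho$ and a threshold $s$ define the criterion $\{\rho\ge s\}$. Combinations of several thresholds are criteria too.

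**Definition 2.4** A criterion $U$ is:

1. *monotone* if it is closed under moving frequency from $b$ or $c$ to $a$ or $d$;
2. *selective* if, for some $\gamma>0$, every table in $U$ has $a\ge\gamma$ or $ad\ge(1+\gamma)bc$;
3. *tolerant* if, whenever it contains tables of arbitrarily small support, it contains tables of arbitrarily small support with $b,c>0$.

Monotonicity is the weak form of an axiom of Gösgens et al. [6]. Selectivity says that a rule cannot be accepted while being both rare and nearly independent. Tolerance holds for every open set of tables.

**Definition 2.5** We refer to the following indices. A positive number divided by zero is $\infty$.

| Index | Value | Index | Value |
|---|---|---|---|
| confidence ($cnf$) | $a/y$ | recall ($rec$) | $a/z$ |
| conviction | $y(1-z)/b$ | relative risk | $a(1-y)/(yc)$ |
| odds ratio | $ad/(bc)$ | $\theta$-gain | $a-\theta y$ |
| leverage | $ad-bc$ | lift | $a/(yz)$ |
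| added value | $cnf-z$ | Jaccard | $a/(a+b+c)$ |
| cosine | $\sqrt{cnf\cdot rec}$ | all-confidence | $\min(cnf,rec)$ |
| Kulczynski | $(cnf+rec)/2$ | correlation | $\frac{ad-bc}{\sqrt{yz(1-y)(1-z)}}$ |
| kappa | $\frac{2(ad-bc)}{2(ad-bc)+b+c}$ | | |

Laplace depends on absolute counts, so it lies outside this framework.

### 2.1 Hard problems

We use the NP-completeness of CLIQUE and MAX-CUT [5]. We state the latter as: *given $G$ and $u\le|E(G)|$, does some bipartition leave at most $u$ edges uncut?*

We also use two theorems of Håstad [7], each with the constant $7/8+\varepsilon$ weakened to $9/10$.

- For CNF formulas with three distinct variables per clause, it is NP-hard to distinguish satisfiable formulas from those in which no assignment satisfies more than $9/10$ of the clauses.
- For families of 4-element sets, it is NP-hard to distinguish those in which some bipartition splits every set from those in which none splits more than $9/10$ of the sets.

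Finally, deciding $\exists x\,\forall y\,\neg\psi(x,y)$ for a CNF formula $\psi$ is $\Sigma_2^p$-complete [14, 17].

## 3 Tractable criteria

The rule used in the next proof has the shape identified for confidence in [1, Lemma 3.1].

**Theorem 3.1** *Let $U$ contain all exact tables or all co-exact tables. On databases without nulls, $\langle I,T,U,k\rangle$ is in P.*

**Proof.** By exchanging body and head, we may assume that $U$ contains all exact tables. Discard the attributes with one active value, since they cannot occur in a non-trivial rule of positive support. Let the remaining attributes have $d_1,\dots,d_n\ge2$ active values. If $n<\max(k,2)$, answer NO.

Suppose that some combination of active values is missing from $T$. Walk from a tuple of $T$ to this combination, changing one attribute at a time. At some step, changing an attribute $A$ of a tuple $t\in T$ to an active value $w$ gives a tuple outside $T$. Then
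$$\bigwedge_{A'\ne A}(A'=t[A'])\ \Rightarrow\ (A\ne w)$$
is non-trivial and exact, has positive support, and has size $n$. The answer is YES.

Otherwise $\prod_i d_i\le|T|$. Up to equivalence on $T$, the $i$th attribute has at most $d_i(d_i+1)$ useful atoms, and it may be in the body, in the head, or absent. Since $1+2d_i(d_i+1)\le d_i^4$, there are at most $|T|^4$ rules to examine. Counting distinct tuples tells us which case applies. □

The algorithm uses $U$ only for membership tests. It therefore also works when the threshold is part of the input, for any polynomial-time index that attains its maximum on every exact table.

## 4 Lower bounds on databases without nulls

We distinguish the criteria that enforce a minimum support from those that accept rare rules. In both reductions $k=|I|$.

### 4.1 Criteria with a minimum support

**Theorem 4.1** *Let $U$ be a nonempty monotone criterion whose supports have infimum $\sigma>0$. Then $\langle I,T,U,|I|\rangle$ is NP-complete on databases without nulls having at most three values per attribute.*

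**Proof.** Choose an integer $r\ge0$ with $1/2\le2^r\sigma<1$. Choose a table in $U$ whose support $\alpha$ is so close to $\sigma$ that $g=2^r\alpha$ satisfies
$$g<1\qquad\text{and}\qquad g-(1-g)/60<2^r\sigma .$$
Define $w\in(0,1)$ by $g=w+(1-w)/7$. These are constants.

Take a formula from Håstad's first problem. By using ten disjoint copies, we may assume that each variable occurs in at most a tenth of the clauses. Give each variable an attribute with values $0,1,*$; for numeric attributes, take $*=2$. Generate a tuple as follows.

- With probability $w$, set all variables to $*$.
- Otherwise choose a uniform clause and a uniform one of its seven satisfying local assignments, and set all other variables to $*$.

Append $r$ independent fair bits. Finally, add an identical copy of every attribute.

(*Satisfiable case*) Let $f$ satisfy the formula. The body requires $v\ne1-f(v)$ for each variable $v$, and requires the $r$ bits to be 0. The head imposes the same atoms on the copies. The table is $(\alpha,0,0,1-\alpha)$, which is in $U$ by monotonicity.

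(*Gap case*) A non-trivial rule of size $|I|$ excludes an active value of each original attribute. The atoms on the bits hold with probability at most $2^{-r}$, independently of the atoms on the variables. If some atom excludes $*$, the support is at most $2^{-r}/10<\sigma$. Otherwise, the atom on each variable $v$ excludes a value $1-f(v)$, for some assignment $f$. The support is then at most
$$2^{-r}\Big(w+\frac{1-w}{7}\cdot\frac9{10}\Big)=2^{-r}\Big(g-\frac{1-g}{60}\Big)<\sigma .$$
So no such rule is accepted. □

### 4.2 Criteria that accept rare rules

Here a support argument is unavailable, and the reduction must prevent accidental good rules on rare tuples. We start from a distribution that is almost independent across every split of its attributes. Its small residual dependence encodes the size of a cut.

For a distribution $R$ on binary tuples, let $R[t,S]$ be the probability of agreeing with $t$ on the attribute set $S$. The all-zero tuple is written $\mathbf 0$.

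**Lemma 4.1** *Fix a rational $0<\eta\le1$. From a MAX-CUT instance one can compute, in polynomial time, a distribution $Q$ on $\{0,1\}^V$ and rationals $q,\delta\in(0,1]$. They have a polynomially bounded common denominator, every attribute takes both values, and:*

1. *$Q(\mathbf 0)$ and $q$ are at least $1/(1+\eta)$, and $\kappa:=q^2/Q(\mathbf 0)$ lies in $[1/(1+\eta),\,1+\eta]$;*
2. *$Q(t)\le(1+\eta)^2\,Q[t,S]\,Q[t,V\setminus S]$ for all $t$ and $S$;*
3. *on YES instances, some $S$ has $Q[\mathbf 0,S]\le q$ and $Q[\mathbf 0,V\setminus S]\le q$;*
4. *on NO instances, every $S$ has $Q[\mathbf 0,S]\,Q[\mathbf 0,V\setminus S]\ge(1+\delta)q^2$.*

**Proof.** Let the instance be $(G,u)$, where $G$ has $n$ vertices. Let $(V,E)$ consist of two disjoint copies of $G$, and let $e(S)$ count the edges inside $S$. Put $\lambda=\eta/(4n^3)$.

Identify a tuple with its set of ones, and assign weights
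$$w(\emptyset)=1,\qquad w(\{i\})=\lambda,\qquad
w(\{i,j\})=\begin{cases}(1+\eta)\lambda^2& ij\in E,\\ \lambda^2&ij\notin E.\end{cases}$$
Larger sets have weight zero. The total weight of the subsets of $S$ is
$$W(S)=1+\lambda|S|+\lambda^2\Big(\tbinom{|S|}2+\eta\, e(S)\Big).$$
Put $Z=W(V)$ and $Q=w/Z$, so that $Q[\mathbf 0,S]=W(V\setminus S)/Z$. Also put
$$K=\tbinom n2+\eta u\le n^2,\qquad W_0=1+\lambda n+\lambda^2K,\qquad q=W_0/Z,\qquad \delta=\eta\lambda^2/4 .$$

(1) This follows from $1\le W_0\le Z\le1+4n\lambda\le1+\eta$.

(2) We have $w(t)\le(1+\eta)\,w(t\cap S)\,w(t\setminus S)$. Moreover $Q[t,S]\ge w(t\cap S)/Z$ and $Q[t,V\setminus S]\ge w(t\setminus S)/Z$. Now use $Z\le1+\eta$.

(3) Let $S$ consist of one side of a good cut in the first copy and the opposite side in the second. Both $S$ and its complement have $n$ vertices and contain at most $u$ edges.

(4) Every $S$ has $e(S)+e(V\setminus S)\ge2u+2$. Dropping the terms of order three and four in $\lambda$ gives
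$$W(S)W(V\setminus S)\ge1+2n\lambda+\lambda^2\Big(\tbinom{2n}2+\eta(2u+2)\Big).$$
On the other hand,
$$W_0^2=1+2n\lambda+\lambda^2\Big(\tbinom{2n}2+2\eta u\Big)+2nK\lambda^3+K^2\lambda^4 .$$
The last two terms total at most $3n^3\lambda^3\le\eta\lambda^2$. Hence $W(S)W(V\setminus S)\ge W_0^2+\eta\lambda^2\ge(1+\delta)W_0^2$. □

**Theorem 4.2** *Let $U$ be a monotone criterion containing tables of arbitrarily small support with $b,c>0$. Suppose that, for some $\gamma>0$,*
$$\text{every table in $U$ has support at least $\gamma$ or lift at least $1+\gamma$.}\tag{1}$$
*Then $\langle I,T,U,|I|\rangle$ is NP-complete on databases without nulls having two values per attribute.*

**Proof.** We reduce from MAX-CUT. The database will be a nearly independent background plus an extra mass $\mu$ on $\mathbf 0$. Only rules satisfied by $\mathbf 0$ will have a chance of being accepted. Their pairs $(y,z)$ all lie near one hyperbola, and we choose $\mu$ so that this hyperbola just touches $U$.

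*Constants.* Fix a rational $0<\eta\le1$ with $(1+\eta)^3<1+\gamma$, and an integer $r\ge1$ with $2^{-r}<\gamma$. Fix $(\alpha,b_0,c_0,d_0)\in U$ with $b_0,c_0>0$ and
$$\alpha<\gamma,\qquad \frac1{1-\alpha}\le1+\eta,\qquad 2\alpha<4^{-r}.$$
Let $D$ be the set of pairs $(y,z)$ arising from the tables in $U$ with support $\alpha$. By monotonicity, $D$ is closed under decreasing either coordinate to any rational value at least $\alpha$. By (1), every $(y,z)\in D$ satisfies
$$yz\le\frac{\alpha}{1+\gamma},\qquad\text{and hence}\qquad y,z\le\frac1{1+\gamma}.\tag{2}$$
Put $\beta=b_0c_0/2$. By (2), $\beta<\alpha$.

*Locating the boundary.* Apply Lemma 4.1 to obtain $Q,q,\delta,\kappa$. For $0\le\mu<\alpha$ define
$$\Phi_\mu(y,z)=\frac{(y-\mu)(z-\mu)}{(1-\mu)(\alpha-\mu)} .$$
Take a polynomially bounded integer $M\ge3/(\beta\delta)$ that is a multiple of the denominators of $\alpha,\beta,b_0,c_0$. Call the multiples of $1/M$ *grid numbers*. Let $\mu\in[0,\alpha)$ be the least grid number for which some pair $(y^*,z^*)\in D$ of grid numbers satisfies
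$$\Phi_\mu(y^*,z^*)\ge\kappa .\tag{3}$$
Such a $\mu$ exists and is at most $\alpha-\beta$, because $\Phi_{\alpha-\beta}(\alpha+b_0,\alpha+c_0)\ge2\ge\kappa$. It is positive, because $\Phi_0\le1/(1+\gamma)<\kappa$ on $D$ by (2). Exhaustive search finds $\mu,y^*,z^*$ in polynomial time.

**Fact 4.1** *Every $(y,z)\in D$ has $\Phi_\mu(y,z)<(1+\delta)\kappa$.*

To see this, round $y,z$ down to grid numbers $\bar y,\bar z$, and put $\bar\mu=\mu-1/M$. Then $(\bar y,\bar z)\in D$, so $\Phi_{\bar\mu}(\bar y,\bar z)<\kappa$ by the minimality of $\mu$. Passing to the barred values does not decrease the numerator of $\Phi$. Each factor of the denominator is at least $\beta$ and grows by $1/M$. Thus
$$\Phi_\mu(y,z)\le(1+\delta/3)^2\,\Phi_{\bar\mu}(\bar y,\bar z)<(1+\delta)\kappa ,$$
which proves the fact.

*The database.* Define
$$p=\frac{y^*-\mu}{(1-\mu)q},\qquad p'=\frac{\alpha-\mu}{(1-\mu)\,Q(\mathbf 0)\,p}.$$
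These definitions and (3) give
$$\mu+(1-\mu)pp'Q(\mathbf 0)=\alpha,\qquad \mu+(1-\mu)pq=y^*,\qquad \mu+(1-\mu)p'q\le z^* .\tag{4}$$
By (2) and (4), both $p$ and $p'$ are positive and at most $(1+\eta)/(1+\gamma)<1$. Also $pp'\le2\alpha<4^{-r}$, so the smaller of the two is below $2^{-r}$. Write the smaller one as a product of $r$ factors $1/2$ and one further factor in $(0,1)$. Regard the larger one as a single factor.

For each of these $r+2$ factors, introduce an independent binary attribute that equals 0 with that probability. We obtain a product distribution $P$ on a set of attributes $J\cup J'$, with
$$P[\mathbf 0,J]=p,\qquad P[\mathbf 0,J']=p',\qquad P(t)\le2^{-r}\ \text{ for all }t .$$
Let $I=J\cup J'\cup V$ and $R=P\times Q$. The database $T$ draws $\mathbf 0$ with probability $\mu$, and draws from $R$ otherwise. Only a constant number of arithmetic operations on polynomially bounded fractions was used, so $T$ has polynomial size.

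Every attribute takes both values. Thus a non-trivial rule of size $|I|$ and positive support is determined by a tuple $t$ and a nonempty proper subset $S$ of $I$. Its body says "agree with $t$ on $S$", and its head says "agree with $t$ on $I\setminus S$".

**Fact 4.2** *No such rule with $t\ne\mathbf 0$ is accepted.*

Its support is $(1-\mu)R(t)\le2^{-r}<\gamma$. We also have $y\ge(1-\mu)R[t,S]$ and $z\ge(1-\mu)R[t,I\setminus S]$. Since $P$ is a product distribution, Lemma 4.1(2) bounds the lift by
$$\frac{(1+\eta)^2}{1-\mu}\le(1+\eta)^3<1+\gamma .$$
The fact now follows from (1).

It remains to consider $t=\mathbf 0$. By (4), each such rule has support exactly $\alpha$. Furthermore,
$$(y-\mu)(z-\mu)=(1-\mu)^2\,pp'\,Q[\mathbf 0,S\cap V]\,Q[\mathbf 0,V\setminus S],$$
however $S$ divides $J\cup J'$. Using (4) again,
$$\Phi_\mu(y,z)=\frac{Q[\mathbf 0,S\cap V]\,Q[\mathbf 0,V\setminus S]}{Q(\mathbf 0)} .\tag{5}$$

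($\Rightarrow$) On a YES instance, take $S_0\subseteq V$ as in Lemma 4.1(3), and let $S=J\cup S_0$. By (4), $\alpha\le y\le y^*$ and $\alpha\le z\le z^*$. Hence $(y,z)\in D$, and the rule is accepted.

($\Leftarrow$) On a NO instance, (5) and Lemma 4.1(4) give $\Phi_\mu(y,z)\ge(1+\delta)\kappa$ for every $S$. By Fact 4.1, $(y,z)\notin D$. Together with Fact 4.2, this shows that no rule of size $|I|$ is accepted. □

### 4.3 The dichotomy

**Lemma 4.2** *A monotone selective criterion that omits an exact table and a co-exact table satisfies (1).*

**Proof.** Let $\varepsilon>0$ be the least of the $a$- and $d$-entries of the two omitted tables. Any table with $c\ge1-\varepsilon$ can be turned into the omitted exact table by monotone moves, so it is not in $U$. Symmetrically, no table in $U$ has $b\ge1-\varepsilon$.

Let $\gamma_0\le1$ witness selectivity, and put $\gamma=\gamma_0\varepsilon^2/16$. Consider a table in $U$ with $a<\gamma$. It has $y,z<1-\varepsilon/2$. Put $L=a-yz$, and suppose that $L<\gamma yz$. Then
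$$b=y(1-z)-L>\varepsilon y/4,\qquad c=z(1-y)-L>\varepsilon z/4 .$$
Selectivity gives $L=ad-bc\ge\gamma_0bc>\gamma yz$, a contradiction. So the lift is at least $1+\gamma$. □

**Theorem 4.3** *Let $U$ be a nonempty, monotone, selective and tolerant criterion. On databases without nulls, $\langle I,T,U,k\rangle$ is in P if $U$ contains all exact tables or all co-exact tables. Otherwise it is NP-complete, even for $k=|I|$ and attributes with at most three values.*

**Proof.** The first claim is Theorem 3.1. For the second, apply Theorem 4.1 if the supports in $U$ are bounded away from zero. If they are not, tolerance and Lemma 4.2 supply the hypotheses of Theorem 4.2. □

**Corollary 4.1** *Let $s$ be a fixed rational. On databases without nulls, induction under $\{\rho\ge s\}$ is:*

1. *in P for confidence, recall, conviction, odds ratio and relative risk, and for Kulczynski with $s\le1/2$;*
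2. *NP-complete for support with $0<s<1$, for $\theta$-gain with $0<s<1-\theta$, and for leverage with $0<s\le1/4$;*
3. *NP-complete for lift with $s>1$, for Kulczynski with $1/2<s<1$, and for added value, correlation, kappa, Jaccard, cosine and all-confidence with $0<s<1$.*

**Proof.** In item 1, each criterion is empty or falls under Theorem 3.1. The criteria in item 2 are nonempty and monotone, and they force $a\ge s$. So Theorem 4.1 applies. We check the hypotheses of Theorem 4.3 for item 3.

*Monotonicity.* A monotone move does not decrease $cnf$, $rec$ or $ad-bc$, does not increase $b+c$, and fixes $y$ or $z$. This settles lift, which equals both $cnf/z$ and $rec/y$. It also settles added value, which equals both $cnf-z$ and $(ad-bc)/y$. The other indices are immediate, except for correlation, which is treated in [6].

*Selectivity.* Lift at least $1+\gamma$ implies $ad-bc\ge\gamma yz\ge\gamma bc$. Added value at least $s$ implies lift at least $1+s$. The thresholds on Jaccard, cosine, all-confidence and Kulczynski bound $cnf\cdot rec$ from below. The lift $cnf\cdot rec/a$ is then large whenever $a$ is small. A positive correlation is at most $1-bc/(ad)$, since its denominator is at least $ad$. Kappa at least $s$ gives $ad-bc\ge s(b+c)/2\ge s\,bc$.

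*The remaining conditions.* For small $\alpha$, each criterion accepts $(\alpha,\alpha^2,\alpha^2,1-\alpha-2\alpha^2)$, so it is nonempty and tolerant. Each rejects $(\alpha,0,1-2\alpha,\alpha)$ and $(\alpha,1-2\alpha,0,\alpha)$. □

In particular, two tractable criteria can have an NP-complete conjunction: all-confidence imposes the same threshold on confidence and on recall.

## 5 Databases with nulls

The preceding lower bounds carry over to databases with nulls: add an attribute that is always null and keep $k$ unchanged. We now show that nulls also destroy the tractability of conviction, odds ratio and relative risk. Monotonicity is not needed here. As in [1], an edge is encoded by a tuple that is null at its endpoints.

**Theorem 5.1** *Let $U$ contain only positively correlated tables, including one with $b,c>0$. Then $\langle I,T,U,k\rangle$ is NP-complete on boolean databases.*

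**Proof.** Fix $\tau_0=(a_0,b_0,c_0,d_0)\in U$ and a rational $\varepsilon>0$ with $4\varepsilon\le\min(b_0,c_0)$. Fix an integer $C\ge8/\varepsilon^2$ that is a multiple of the denominators of $\tau_0$. Let $\bar U$ consist of the tables in $U$ together with those obtained from them by exchanging $b$ and $c$.

We reduce from CLIQUE. The graph is $(V,E)$, with $|V|=n$, and the required size is $K$, with $2\le K\le n$. Put
$$\omega=2Cn^2,\qquad M=C\omega n,\qquad \Gamma=2\omega n\le\varepsilon^2M/4 .$$
The attributes are $V\cup\{X,Y\}$, and $k=n+2-K$. We describe a tuple by the set of attributes on which it is null. The database has $M$ tuples:

- $\omega$ copies of $\{v\}$ for each vertex $v$;
- one copy of $\{v,v'\}$ for each edge $vv'$;
- one copy each of $\{v,v',X\}$ and $\{v,v',Y\}$ for each non-edge $vv'$;
- $m_0$ copies of $\emptyset$, $m_Y$ copies of $\{Y\}$ and $m_X$ copies of $\{X\}$;
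- copies of $\{X,Y\}$ to bring the total to $M$.

The first three groups contain at most $\Gamma$ tuples in all. The triple $m=(m_0,m_Y,m_X)$ is chosen below. In a rule of positive support, each atom simply says that its attribute is non-null.

Consider a rule with $X$ in the body and $Y$ in the head. Suppose it omits $o$ vertices, which span $e$ edges, and has $j$ vertices in the head and $l$ in the body. Its table is $\tau(m;o,j,l,e)=(N_1,N_2,N_3,N_4)/M$, where
$$N_1=m_0+\omega o+e,\qquad N_2=m_Y+\omega j+\tbinom{o+j}2-e,\qquad N_3=m_X+\omega l+\tbinom{o+l}2-e ,$$
and $N_4=M-N_1-N_2-N_3$. The numbers $N_1,N_2,N_3$ exceed $m_0,m_Y,m_X$ by amounts in $[0,\Gamma]$.

Call an integer triple $m$ *good* if $m_X,m_Y\ge\varepsilon(M+m_0)$ and $\tau(m;K,j,l,\binom K2)\in\bar U$ for some $j,l\ge0$ with $j+l=n-K$.

A good triple exists. Choose $m$ so that this table equals $\tau_0$ for $j=0$. Then $m_0\le M$ and $m_X,m_Y\ge4\varepsilon M-\Gamma\ge2\varepsilon M$.

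Every good triple defines a database. Indeed, $N_1>0$ gives $m_0>-M/2$, so $m_X,m_Y\ge\varepsilon M/2$. Positive correlation then gives $N_1,N_4>\varepsilon^2M/4\ge\Gamma$. Thus $m_0>0$, and there is room for the first three groups of tuples.

Find by exhaustive search a good triple $m$ with least $m_0$, and use it to define $T$.

($\Rightarrow$) Suppose there is a $K$-clique. Omit its vertices, and divide the others according to the $j,l$ that make $m$ good. The resulting rule or its converse is accepted, and it has size $k$.

($\Leftarrow$) Suppose that a rule of size at least $k$ is accepted.

We first show that $X$ and $Y$ lie on opposite sides. Otherwise some side uses only a set $S$ of vertices. At least $\omega|S|$ tuples violate this side, and at most $2n|S|$ of them also violate the other side. At least $\omega$ tuples violate the other side. Since $2n/\omega=\omega/M$, we obtain $d\le(1-y)(1-z)$. This contradicts positive correlation.

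Hence $\tau(m;o,j,l,e)\in\bar U$ for some $o\le K$. Suppose the omitted vertices are not a $K$-clique. Choose nonnegative $j'\le j$ and $l'\le l$ with $j'+l'=n-K$. Define the integer triple $m'$ by
$$\tau\big(m';K,j',l',\tbinom K2\big)=\tau(m;o,j,l,e).$$

- If $o=K$, then $e<\binom K2$. So $m'_0<m_0$, while $m'_X\ge m_X$ and $m'_Y\ge m_Y$.
- If $o<K$, then $m_0'\le m_0-\omega$. Each of $m_X,m_Y$ decreases by at most $n^2\le\varepsilon\omega$.

In either case $m'$ is good and $m'_0<m_0$, a contradiction. □

The theorem applies to conviction, odds ratio and relative risk at every fixed threshold $s>1$. It also shows that, on boolean databases, it is NP-complete to decide whether any positively correlated rule of size at least $k$ exists.

## 6 Further complexity results

We first show that selectivity cannot be dropped from Theorem 4.3. We also show that the requirement $b,c>0$ cannot be dropped from Theorem 4.2. Both claims assume P $\ne$ NP.

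**Proposition 6.1** *The criteria $U_1=\{b\le1/2,\ c\le1/2\}$ and $U_2=\{b=0,\ z\le1/2\}$ are monotone, and each omits an exact and a co-exact table. The first is tolerant, and its induction problem without nulls is in P. The second satisfies (1), and its induction problem without nulls is in P for two-valued attributes.*

**Proof.** The stated properties of the criteria are immediate. For the algorithms, discard constant attributes and assume that at least $\max(k,2)$ remain.

For $U_1$ the answer is always YES. Split the attributes into two nonempty parts, and arrange the tuples in rows and columns according to their two projections. Call a row or column *heavy* if it holds more than half of the tuples. If there are both a heavy row and a heavy column, take a tuple in their intersection. Otherwise, say no column is heavy, and take a tuple in a row that is not heavy. In either case, the rule equating all attributes with this tuple has $b,c\le1/2$.

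For $U_2$, suppose two tuples differ in at least two attributes, and no other distinct tuple lies in the subcube they span. Choose an attribute on which they differ. Each of the two tuples gives an exact rule of full size with this attribute as its head. One of the two heads has frequency at most $1/2$, so the answer is YES.

Suppose there is no such pair. For $t\in T$, let $H(t)$ be the set of attributes whose individual flip takes $t$ outside $T$. No tuple distinct from $t$ differs from it only within $H(t)$, since a nearest one would form such a pair with $t$. Hence the full-size exact rules satisfied by $t$ are those whose head attributes lie in $H(t)$. Adding equalities to the body extends any accepted rule to full size. It therefore suffices to test the head $H(t)$ for each $t$. □

We turn to the two indices left open in [1]. The entropy index is measured by *information gain*, the mutual information in bits between the truth values of $B$ and $H$. It is not monotone, because it also rewards negative correlation.

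**Theorem 6.1** *For every fixed rational $0<s\le1$, induction under information gain at least $s$ is NP-complete on databases without nulls, even for two-valued attributes and $k=|I|$.*

**Proof.** (*Hardness*) Let $h$ be the binary entropy function. Information gain is at most $\min(h(y),h(z))$. Fix a rational $\alpha\in[1/2,1)$ with
$$h(\alpha)\ge s>h\big(\alpha+(1-\alpha)/20\big),$$
and an integer $\ell\ge2$ with $h(1/\ell)<s$.

Take $\ell$ disjoint copies of an instance of Håstad's second problem, and use its elements as attributes. The database draws $\mathbf 0$ with probability $\alpha$. Otherwise it draws the indicator vector of a uniform set of the family.

A bipartition that splits every set gives a rule with table $(\alpha,0,0,1-\alpha)$, whose gain is $h(\alpha)\ge s$.

In the gap case, consider a non-trivial rule of full size. If some atom excludes 0, then $\min(y,z)\le1/\ell$. Otherwise every atom says that its attribute is 0. At least a tenth of the sets are unsplit, so $\max(y,z)\ge\alpha+(1-\alpha)/20$. In both cases the gain is below $s$.

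(*Membership*) After exponentiation, comparing the gain with $s$ amounts to comparing two integers of polynomial length. □

The *improvement* [2] of $B\Rightarrow H$ is the minimum of $cnf(B\Rightarrow H)-cnf(B'\Rightarrow H)$ over all proper subconjunctions $B'$ of $B$, including the empty one. It is not a function of the table. In the next proof, literals and clauses are encoded by missing items, as in [3].

**Theorem 6.2** *For every fixed rational $0<s<1$, deciding whether a boolean database has a non-trivial rule with improvement at least $s$ is $\Sigma_2^p$-complete. No bound on the rule size is needed.*

**Proof.** (*Membership*) Guess the rule and check all its sub-bodies universally.

(*Hardness*) Consider $\exists x\forall y\,\neg\psi$. We may assume that $x$ and $y$ each have $n\ge2$ variables. We may also assume that each clause contains a $y$-literal, by splitting clauses on a $y$-variable.

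There is one attribute for each literal and one further attribute $Z$. Write $s=p/q$. For a set $N$ of literals, define two kinds of bundle:

- a *plus bundle* on $N$ consists of $q-p$ tuples null exactly on $N$;
- a *minus bundle* on $N$ consists of $p$ tuples null exactly on $N\cup\{Z\}$.

In a union of bundles, the frequency of $Z$ exceeds $1-s$ exactly when the plus bundles outnumber the minus bundles. The database contains:

1. one plus bundle on $\emptyset$;
2. $n-1$ minus bundles on each single $y$-literal, and two plus bundles on each pair of $y$-literals;
3. $2n^2+1$ minus bundles on each *forbidden set*, meaning a complementary pair of literals or the set of negations of the literals of a clause;
4. as *ballast*, $M$ plus bundles and $M$ minus bundles on each single $y$-literal.

Here $M=\lceil3R/s\rceil$, where $R$ is the number of non-ballast tuples. If a body is satisfied by at least $M$ ballast tuples, deleting the non-ballast tuples changes its confidence by at most $s/3$.

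Let $B\Rightarrow H$ have improvement at least $s$. Suppose that $B$ omits $j\ge1$ of the $y$-literals, and that $i$ of these are in $H$. Let $\zeta=1-s$ if $Z$ is in $H$, and $\zeta=1$ otherwise. On the ballast, $B\Rightarrow H$ has confidence $(1-i/j)\zeta$, while the empty body has confidence $(1-i/(2n))\zeta$, which is no smaller. The improvement is then at most $2s/3$, a contradiction. So $B$ contains every $y$-literal.

If $Z$ were not in $H$, the empty body would have confidence at least $1-s/3$. So $Z$ is in $H$. Every tuple that is null on an $x$-literal is also null on $Z$. We may therefore take $H$ to consist of $Z$ alone.

Consider any body that omits a set $S$ of literals, of which $j$ are $y$-literals. Among the bundles satisfying it, the number of plus bundles minus the number of minus bundles is
$$1+j(j-n)-(2n^2+1)\cdot\#\{\text{forbidden sets contained in }S\}.$$
Note that $j>n$ forces a complementary pair in $S$. Consequently:

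**Fact 6.1** *The confidence exceeds $1-s$ exactly when $S$ contains no forbidden set and $j\in\{0,n\}$.*

If $B$ omits both $x_i$ and $\neg x_i$, its confidence is at most $1-s$. The empty body has confidence at least $1-s-s/3$, so the improvement is too small. If $B$ contains both literals, deleting one of them leaves the satisfying tuples unchanged, so the improvement is at most zero. Thus the literals omitted by $B$ form an assignment to $x$.

Every body of this form has confidence 1. Its improvement is at least $s$ exactly when no proper sub-body has confidence above $1-s$. By Fact 6.1, this holds exactly when no assignment to $y$ extends $x$ to a satisfying assignment of $\psi$. □

## 7 Conclusions

On databases without nulls, confidence is tractable because either a longest possible exact rule exists or there are only polynomially many rules. The same argument covers every criterion that accepts all exact or all co-exact tables. Among nonempty monotone, selective and tolerant criteria, nothing else is tractable unless P = NP. Figure 1 collects the results.

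Three questions remain. We have not classified the non-selective criteria. We do not know whether tolerance can be dropped from Theorem 4.3 when attributes may have arbitrarily many values. Finally, our lower bound for improvement uses nulls.

| Criterion (fixed) | Database | Complexity | Reference |
|---|---|---|---|
| accepts all exact or all co-exact tables | no nulls | P | Th. 3.1 |
| any other nonempty monotone, selective, tolerant criterion | no nulls | NP-complete | Th. 4.3 |
| only positively correlated tables, one with $b,c>0$ | boolean | NP-complete | Th. 5.1 |
| information gain $\ge s$, $0<s\le1$ | no nulls | NP-complete | Th. 6.1 |
| improvement $\ge s$, $0<s<1$ | boolean | $\Sigma_2^p$-complete | Th. 6.2 |

Figure 1: The complexity of inducing a rule of size at least $k$.
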